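\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Optimal Convergence Rate of Federated Learning without Data Similarity in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for federated learning that avoid data similarity assumptions are usually proved for particular algorithms in the Euclidean norm. We determine the best guarantee that any algorithm can have for convex losses, in any norm. It is governed by a classical quantity from probability, the unconditional martingale difference (UMD) constant $\beta$ of the norm. For arbitrary convex $G$-Lipschitz local losses on a ball of radius $D$, a deterministic method in which each worker sends two vectors per round has error at most $\beta GD/(2R+1)$ after $R$ rounds. Conversely, for models with many blocks carrying the given norm, no randomized algorithm beats $\beta GD/(2R)$ asymptotically, even with unlimited local computation and exponentially long messages. Thus a dimension-free $1/R$ rate is possible exactly in UMD geometries, and the leading constant is determined. For $\ell_p$ it is Burkholder's constant $\max\{p-1,1/(p-1)\}$. The same quantity governs acceleration for smooth losses, and it yields an $\mathcal{O}(\epsilon^{-3})$ round bound for non-smooth weakly convex losses.
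\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} federated learning, a server trains one model on data that stay with many workers, and communication rounds are the scarce resource. FedAvg \cite{mcmahan} and FedProx \cite{fedprox} try to save rounds by letting workers compute locally. SCAFFOLD \cite{scaffold}, FedSplit \cite{fedsplit} and ProxSkip \cite{proxskip} also correct the drift that local computation causes.

Much of the theory assumes that the workers hold similar data. Beikmohammadi, Khirirat and Magn\'usson \cite{source} removed this assumption for FedAvg, FedProx and their error-feedback variants on smooth non-convex problems, by reducing all four to one recursive inequality. Such results describe given algorithms. Behind them lies a more basic question: \emph{how fast can any federated algorithm converge when the local data are unrelated, and what determines that speed?}

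The answer depends on geometry. The size of a model and of its gradients is often independent of the dimension only in a suitable norm: $\ell_1$ for mixtures, $\ell_\infty$ for bounded weights, or a layerwise combination of operator norms for neural networks \cite{bernstein}. Passing to a Euclidean norm can cost a factor $\sqrt d$ in dimension $d$. For first-order online learning, the role of the norm is understood: rates are governed by martingale type, and mirror descent is nearly optimal \cite{srebro}. We know of no such characterization for federated learning.

\subsection{Contributions}

\noindent We give one. For convex Lipschitz losses in high dimension, the smallest error achievable in $R$ rounds is
\[
(1+o(1))\,\frac{\beta\,GD}{2R}\qquad (R\to\infty),
\]
where $\beta$ is the UMD constant of the norm. For each fixed $R$, we determine this error within a factor of three (Corollary~\ref{cor:main}). The upper bound holds in every normed space and for any number of workers. It comes from a single algorithm, analyzed through a single inequality (Theorems~\ref{thm:descent} and~\ref{thm:upper}). The lower bound holds for models made of sufficiently many blocks, each carrying the given norm. It places no structural restriction on the algorithm (Theorem~\ref{thm:lower}).

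We then evaluate the rate for common norms, implement the local step with stochastic gradients, and treat smooth and non-convex losses. For smooth losses, the rate and all step sizes are independent of any measure of data similarity.

\subsection{Notations}

\noindent Let $X=(\R^d,\|\cdot\|)$ be a normed space with dual norm $\|\cdot\|_*$. For $p\in[1,\infty]$, define $q$ by $1/p+1/q=1$. The space $\ell_p^m(X)$ consists of $m$ blocks $(x_1,\dots,x_m)$, with norm $(\sum_j\|x_j\|^p)^{1/p}$. For a random vector, $\|x\|_{L^p}=(\E\|x\|^p)^{1/p}$; for gradients, the dual norm is used. All martingales take finitely many values. The differences of a martingale $x_1,\dots,x_K$ are $\xi_1=x_1$ and $\xi_t=x_t-x_{t-1}$.

\section{Prior Works}

\noindent Our work draws on three areas: data similarity, communication complexity, and martingale methods.

\subsection{Data Similarity Assumptions}

\noindent Analyses without similarity assumptions include \cite{khaled} for convex FedAvg, \cite{yuan} for FedProx with Lipschitz losses, \cite{source}, and recently \cite{wang} for FedAvg with partial participation. For non-smooth convex losses in the Euclidean norm, primal-dual methods reach accuracy $\epsilon$ in $\mathcal{O}(1/\epsilon)$ rounds \cite{scaman,lan}. In that norm, the potential in our analysis reduces to the Lyapunov function of Peaceman--Rachford splitting \cite{lions}, which underlies FedSplit.

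\subsection{Communication Complexity}

\noindent The closest lower bound is that of Arjevani and Shamir \cite{arjevani}. They prove that $\Omega(1/\epsilon)$ rounds are needed in the Euclidean norm, under a structural assumption on the algorithm, and they ask for multi-round bounds without it. Span assumptions also appear in recent bounds \cite{luo,kluger}. The unconditional bounds in \cite{alistarh,ghadiri} concern the total number of bits. If each round only evaluates a batch of gradients, the lower bounds of \cite{nemirovski,diakonikolas} apply.

Our hard instance splits a chain between two groups of workers, as in \cite{arjevani}. We hide the chain by pointer jumping \cite{nisan,klauck}, and we average over random seeds in the manner of Newman \cite{newman}. The new step is to build the chain from an extremal martingale.

\subsection{Martingales in Optimization}

\noindent UMD spaces are central to harmonic analysis in Banach spaces \cite{hytonen}. Burkholder characterized them by biconvex functions \cite{burk81} and found the UMD constant of the real line \cite{burk84}. We construct our potentials by his method. Related biconvex envelopes appear in the work of Aumann and Hart \cite{aumann}. Foster, Rakhlin and Sridharan \cite{foster} connected UMD to adaptive regret bounds in online learning. Sherman \cite{sherman} used a joint primal-dual regularizer to speed up $\ell_\infty$ regression, and his regularizer gives our explicit potential for $\ell_\infty$. These works do not address the round complexity of distributed optimization.

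\section{Main Convergence Theorems}\label{sec:main}

\noindent There are $n$ workers. Worker $i$ knows $f_i:\R^d\to\R$, and the goal is to
\begin{equation}\label{eq:problem}
\mathop{\text{minimize}}_{x\in\cX}\quad f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad \cX=\{x:\|x\|\le D\}.
\end{equation}
We write $f^{\inf}$ for the minimum. No relation between the local losses is assumed.

\begin{assumption}\label{as:lip}
Each $f_i$ is convex and $G$-Lipschitz with respect to $\|\cdot\|$.
\end{assumption}

An \emph{$(R,b)$-algorithm} runs for $R$ rounds. In each round, the server sends arbitrary messages and each worker replies with $b$ bits. A reply may be any measurable function of the worker's entire loss, the messages it has received, and shared random coins. Finally, the server outputs $\hat x\in\cX$. The optimal error is
\[
\cE(X,R,b)=\inf_{(R,b)\text{-algorithms}}\ \sup_{f_1,\dots,f_n}\ \frac{\E f(\hat x)-f^{\inf}}{GD},
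\]
where the losses satisfy Assumption~\ref{as:lip}. By scaling, it does not depend on $G$ or $D$.

For $1<p<\infty$, let $\beta_{p,K}(X)$ be the least $\beta$ such that
\begin{equation}\label{eq:umd}
\Big\|\sum_{t=1}^K\varepsilon_t\xi_t\Big\|_{L^p}\le\beta\,\Big\|\sum_{t=1}^K\xi_t\Big\|_{L^p}
\end{equation}
for all signs $\varepsilon_t=\pm1$ and the differences $\xi_t$ of all martingales in $X$. These numbers are at least one and non-decreasing in $K$. Their limit $\beta_p(X)$ is the \emph{UMD constant} of $X$. Summing $p$-th powers over blocks shows that $\beta_{p,K}(\ell_p^m(X))=\beta_{p,K}(X)$.

Let $\cY$ be a compact convex set containing a subgradient of every $f_i$ at every point of $\cX$. Under Assumption~\ref{as:lip}, we take $\cY=\{y:\|y\|_*\le G\}$. Our analysis rests on continuous convex \emph{potentials} $\psi_0,\dots,\psi_{2R}$ on $\cX\times\cY$ that satisfy
\begin{equation}\label{eq:main}
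\psi_0=0,\qquad \psi_{t-1}(x,y)\le\psi_t(x,y)+(-1)^{t-1}\ip{y}{x},\qquad t=1,\dots,2R.
\end{equation}
In the Euclidean norm with $G=D=1$, one can take $\psi_t=\frac14\|x+(-1)^ty\|^2$ for $t\ge1$. Define
\begin{gather*}
V_t(u,v)=\max_{(x,y)\in\cX\times\cY}\{\ip ux+\ip yv-\psi_t(x,y)\},\\
f_i^*(g)=\max_{x\in\cX}\{\ip gx-f_i(x)\}.
\end{gather*}
Algorithm~\ref{alg} keeps two error accumulators for each worker. The vector $v_i$ records the disagreement between worker and server about the model, and $u_i$ records their disagreement about the local gradient. Each side takes a proximal step in which $V_t$ penalizes both errors jointly.

\begin{algorithm}[t]
\caption{Federated Learning with a Joint Potential}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} Potentials $\psi_t$ and a weight $\tau\ge0$. Set $u_i=v_i=0$ for all $i$.
\For{$k=1,\dots,R$}
\For{every worker $i$}
\State Send $(x_i^k,g_i^k)$ minimizing $J_i^k(x,g):=f_i(x)+f_i^*(g)+V_{2k-1}(u_i-g,v_i-x)$ over $\cX\times\cY$
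\State Worker $i$ and the server set $(u_i,v_i)\gets(u_i-g_i^k,\,v_i-x_i^k)$
\EndFor
\State The server finds $(x^k,h_1^k,\dots,h_n^k)\in\cX\times\cY^n$ minimizing
\State \qquad $D\big\|\frac1n\sum_ih_i\big\|_*+\frac1n\sum_iV_{2k}(u_i+h_i,v_i+x)$
\State It sends $(x^k,h_i^k)$ to worker $i$, and both set $(u_i,v_i)\gets(u_i+h_i^k,\,v_i+x^k)$
\EndFor
\State \textbf{Output:} $\hat x=(x^1+\dots+x^R)/(R+\tau)$
\end{algorithmic}
\end{algorithm}

To cover inexact local steps, we let a worker send any pair in $\cX\times\R^d$. Its \emph{residual} is $\delta_i^k=J_i^k(x_i^k,g_i^k)-V_{2k-2}(u_i,v_i)$, with $(u_i,v_i)$ taken at the start of round $k$.

\begin{theorem}[Convergence from potentials]\label{thm:descent}
Let the $f_i$ be convex and let \eqref{eq:main} hold. For all $x\in\cX$ and $y_i\in\partial f_i(\hat x)\cap\cY$,
\[
(R+\tau)\,[f(\hat x)-f(x)]\le\frac1n\sum_{i=1}^n\Big[\psi_{2R}(x,y_i)-\tau\ip{y_i}{x}+\sum_{k=1}^R\delta_i^k\Big].
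\]
If worker $i$ minimizes $J_i^k$ over $\cX\times\cY$ up to an additive error $\delta$, then $\delta_i^k\le\delta$.
\end{theorem}

The UMD constant controls how small $\psi_{2R}$ can be made.

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{as:lip} hold and let $1<p<\infty$. There are potentials, depending only on $X,p,R,G,D$, for which Algorithm~\ref{alg} with $\tau=1/2$ satisfies
\[
f(\hat x)-f^{\inf}\le\frac{\beta_{p,2R+1}(X)}{2R+1}\,GD .
\]
Moreover, if $0<\eta\le1$ and $b\ge2d\log_2(3/\eta)$, then $\cE(X,R,b)\le\beta_{p,2R+1}(X)/(2R+1)+4\eta$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n$ be even, $1<p<\infty$, $R,K\ge1$ and $\eta>0$. There is a constant $C=C(X,p,R,K,\eta)$ such that, whenever $m\ge C\ln(2nb)$,
\[
\cE(\ell_p^m(X),R,b)\ge\frac{\beta_{p,K}(X)}{2(R+K)}-\eta .
\]
\end{theorem}

\begin{proof}
The three theorems are proved in Appendices~\ref{app:descent}--\ref{app:lower}.
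\end{proof}

For odd $n$, giving one worker the zero loss costs a factor $1-1/n$ in Theorem~\ref{thm:lower}. From now on, $n$ is even in all lower bounds.

To combine the two bounds, fix message lengths $b(m)$ with $b(m)/m\to\infty$ and $\ln b(m)/m\to0$. Define the high-dimensional optimal error by $\cE_R=\limsup_{m\to\infty}\cE(\ell_p^m(X),R,b(m))$. The next statement holds equally for the $\liminf$.

\begin{corollary}[Optimal rate]\label{cor:main}
For every normed space $X=(\R^d,\|\cdot\|)$ and every $1<p<\infty$,
\[
\frac{\beta_{p,2R+1}(X)}{6R+2}\le\cE_R\le\frac{\beta_{p,2R+1}(X)}{2R+1}
\qquad\text{and}\qquad
\lim_{R\to\infty}2R\,\cE_R=\beta_p(X).
\]
\end{corollary}

\begin{proof}
For the two inequalities, apply Theorem~\ref{thm:upper} to $\ell_p^m(X)$ and Theorem~\ref{thm:lower} with $K=2R+1$, and let $\eta\to0$. For fixed $K$, Theorem~\ref{thm:lower} also gives $\liminf_R2R\,\cE_R\ge\beta_{p,K}(X)$. Now let $K\to\infty$.
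\end{proof}

In particular, let $Y$ be a Banach space, and allow messages of subexponential length. A bound $C\,GD/R$ holds with one constant $C$ on all finite-dimensional subspaces of $\ell_p(Y)$ if and only if $Y$ is a UMD space.

\section{Applications in Federated Learning}

\subsection{Rates for Common Norms}

\noindent Corollary~\ref{cor:main} turns known martingale inequalities into optimal convergence rates.

\begin{proposition}[Concrete norms]\label{prop:norms}
\leavevmode
\begin{enumerate}
\item[(a)] For $\ell_2$, we have $1/(2R+2)\le\cE_R\le1/(2R+1)$. For $\ell_p$ with $1<p<\infty$, we have $2R\,\cE_R\to\max\{p,q\}-1$.
\item[(b)] Let $X$ be $\ell_1^s$, $\ell_\infty^s$, or the $s\times s$ matrices with the spectral or nuclear norm. If $s$ is large enough, $R\le s^{1/4}$, $b\ge d\log_2s$ and $\ln(nb)\le s^{1/8}$, then $\cE(X,R,b)=\Theta(\min\{1,(\ln s)/R\})$.
\item[(c)] For $s\times s$ matrices with the $\ell_\infty\to\ell_\infty$ operator norm, Algorithm~\ref{alg} has error $\mathcal{O}(GD\ln^2(2s)/R)$. For every norm on $\R^d$, it has error at most $GD\sqrt d/(2R+1)$.
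\end{enumerate}
\end{proposition}

Table~\ref{tab} compares these rates with the limits of methods that do no adaptive local computation. Without local computation, the exponent of the rate depends on $p$. With it, only the constant does.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c}\hline
Norm & Lower bound for batched gradients \cite{nemirovski,diakonikolas} & Optimal federated error\\\hline
$\ell_2$ & $\Omega(R^{-1/2})$ & between $\frac1{2R+2}$ and $\frac1{2R+1}$\\
$\ell_p$ & $\Omega(R^{-1/\max\{p,2\}})$ & $(1+o(1))\frac{\max\{p,q\}-1}{2R}$\\
$\ell_\infty^s$ & $\Omega(1)$ for $\widetilde\Omega(s^{1/3})$ rounds & $\Theta(\min\{1,\frac{\ln s}R\})$\\\hline
\end{tabular}
\caption{Error after $R$ rounds, in units of $GD$, in high dimension.}\label{tab}
\end{table}

The usual moduli of a norm do not determine its rate. Let $X_0=\mathbb{C}$ and $X_{j+1}=\ell_2^2(\ell_4^2(X_j))$. These norms are uniformly convex and uniformly smooth, with moduli bounded independently of $j$. Yet $\beta_2(X_j)$ grows exponentially in $j$ \cite{qiu}, so by Corollary~\ref{cor:main} no $C/R$ bound holds across the spaces $\ell_2^m(X_j)$.

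\subsection{Local Stochastic Gradient Steps}

\noindent The worker's step does not need full knowledge of $f_i$. It can be replaced by $T$ stochastic proximal gradient steps.

\begin{proposition}[Stochastic gradients]\label{prop:sgd}
Let Assumption~\ref{as:lip} hold. Suppose each worker has unbiased stochastic subgradients $\hat g$ with $\E\|\hat g\|_*^2\le G^2$. With $T$ of them per worker and round, Algorithm~\ref{alg} can be implemented so that
\[
\E f(\hat x)-f^{\inf}\le GD\Big(\frac{\beta_{p,2R+1}(X)}{2R+1}+5\sqrt{d/T}\Big).
\]
\end{proposition}

We have not tried to optimize the second term.

\subsection{Smooth Losses}

\noindent For smooth losses, restarting Algorithm~\ref{alg} gives an accelerated rate. Neither the rate nor the step sizes depend on the size of the local gradients.

\begin{proposition}[Acceleration]\label{prop:smooth}
Let each $f_i$ be convex with $\|\nabla f_i(x)-\nabla f_i(x')\|_*\le L\|x-x'\|$, and put $\beta=\beta_{2,2R+1}(X)$. In $R$ rounds, a restarted form of Algorithm~\ref{alg} achieves
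\[
f(\hat x)-f^{\inf}\le C\beta^2LD^2/R^2,
\]
where $C$ is an absolute constant. Conversely, suppose $\frac12\|\cdot\|^2$ has an $S$-Lipschitz gradient and $m\ge C(X,R)\ln(2nb)$. Then every $(R,b)$-algorithm has worst-case expected error at least $\beta^2LD^2/(162SR^2)$ on such losses over $\ell_2^m(X)$.
\end{proposition}

So, among smooth norms, Nesterov's rate is available in federated learning exactly in the UMD case.

\subsection{Non-convex Losses}

\noindent We now drop the constraint and convexity. Call $f_i$ \emph{$\rho$-weakly convex} if for every $x$ there is a vector $g_i(x)$ with
\[
f_i(x')\ge f_i(x)+\ip{g_i(x)}{x'-x}-\tfrac\rho2\|x'-x\|^2\quad\text{for all }x'.
\]
Call $w$ \emph{$\epsilon$-stationary} if, at some point within distance $\epsilon/\rho$ of $w$, the function $f$ has a Clarke subgradient of dual norm at most $\epsilon$.

\begin{proposition}[Weakly convex losses]\label{prop:weak}
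Let each $f_i$ be $G$-Lipschitz and $\rho$-weakly convex, and let $f(0)-\inf_{\R^d}f\le\Delta$. With real-valued messages, an $\epsilon$-stationary point can be found in
\[
\Big(1+\frac{64\rho\Delta}{\epsilon^2}\Big)\Big(2+\frac{4\beta_p(X)G}{\epsilon}\Big)\quad\text{rounds.}
\]
\end{proposition}

For comparison, in the Euclidean non-smooth setting the FedProx guarantee in \cite{yuan} is of order $\epsilon^{-4}$. Methods that make a fixed number of parallel subgradient queries per round need that many rounds in high dimension \cite{liu}.

\section{Conclusions}

\noindent Without data similarity, the optimal round complexity of convex federated learning is determined by the UMD constant of the norm. The martingales that limit the potentials in \eqref{eq:main} also produce hard instances for all algorithms, which is why the leading constants agree.

Our results have three limitations. The lower bound needs many blocks, so it does not describe very high accuracy in fixed dimension. The potentials for a general norm are defined by an extremal problem, and we do not claim that they are efficiently computable, although those for $\ell_1$, $\ell_2$ and $\ell_\infty$ are explicit. Finally, we do not prove that Proposition~\ref{prop:weak} is optimal.

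\appendices

\section{Useful Inequalities}

\noindent Let $(x_t,y_t)_{t=1}^K$ be a martingale with differences $(\xi_t,\upsilon_t)$, and put $c_t=\E\ip{\upsilon_t}{\xi_t}$. Differences with distinct indices are orthogonal. Hence, for any signs $\varepsilon_t$,
\begin{equation}\label{eq:orth}
\E\ip{y_t}{x_t}=c_1+\dots+c_t,\qquad
\sum_{t=1}^K\varepsilon_tc_t=\E\Big\langle y_K,\sum_{t=1}^K\varepsilon_t\xi_t\Big\rangle .
\end{equation}
If $h$ is convex on $\R^d$ and has an $L$-Lipschitz gradient in any norm, then
\begin{equation}\label{eq:coco}
\|\nabla h(x)-\nabla h(x')\|_*^2\le2L\,[h(x)-h(x')-\ip{\nabla h(x')}{x-x'}].
\end{equation}
We use the minimax theorem for continuous convex-concave functions on compact convex sets. We also use Hoeffding's inequality: the mean of $m$ i.i.d.\ variables in $[-M,M]$ deviates from its expectation by more than $\eta$ with probability at most $2e^{-m\eta^2/(2M^2)}$.

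The next lemma is a form of the pointer jumping bound \cite{nisan,klauck}. Take a complete $N$-ary tree of depth $R$ whose nodes carry independent labels. The label of an internal node is a uniformly random child, which we call its pointer. The label of a leaf has an arbitrary fixed distribution. Party A knows the labels at depths $j\equiv R\pmod2$, and party B knows the others. Following the pointers from the root gives a path $w_0,\dots,w_R$.

\begin{lemma}\label{lem:pointer}
Suppose A and B deterministically exchange fixed-length messages in $R$ simultaneous rounds, using $H$ bits in total. Condition on the messages and on $w_R$. The expected total variation distance between the conditional law of the label of $w_R$ and its prior is at most $R\sqrt{(H+R\ln N)/(2N)}$.
\end{lemma}

\begin{proof}
Let $\cG_r$ be generated by $w_0,\dots,w_r$ and the messages of the first $r$ rounds. Let $\theta_r$ be the expected total variation distance between the law of the label of $w_r$ given $\cG_r$ and its prior. Then $\theta_0=0$.

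Fix $r\ge1$. Let Q be the party that knows depth $r$, and P the other party. Let $\cG_r'$ be generated by $\cG_{r-1}$ and Q's message in round $r$. Each atom of $\cG_{r-1}$ or $\cG_r'$ is the intersection of an event about P's labels with an event about Q's labels. So the two parties' labels remain independent on each atom.

This has two consequences. First, Q's message does not change the conditional law of $w_r$, which is one of P's labels. Second, on an atom of $\cG'_r$, both $w_r$ and P's message in round $r$ depend only on P's labels. Passing from $\cG_r'$ to $\cG_r$ therefore does not change the law of Q's labels.

For a child $w$ of $w_{r-1}$, let $e_w\in[0,1]$ be the total variation distance between the law of its label given $\cG_r'$ and its prior. The two consequences give
\[
\theta_r=\E\,e_{w_r}\le\theta_{r-1}+\E\,\frac1N\sum_we_w .
\]
On an atom of probability $\pi$, the joint law of all labels has relative entropy $\ln(1/\pi)$ with respect to the prior. The prior is a product measure, so the relative entropies of the marginals sum to at most $\ln(1/\pi)$. By Pinsker's inequality, $\frac1N\sum_we_w\le\sqrt{\ln(1/\pi)/(2N)}$. There are at most $2^HN^R$ atoms, so $\E\ln(1/\pi)\le H+R\ln N$. Jensen's inequality and summation over $r$ finish the proof.
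\end{proof}

\section{Proof of Theorem~\ref{thm:descent}}\label{app:descent}

\noindent\emph{Worker step.} Let $t=2k-1$ and let $(u,v)$ be the worker's state. By the minimax theorem,
\[
\min_{\cX\times\cY}J_i^k=\max_{(x,y)}\min_{(x',g)}\big\{f_i(x')+f_i^*(g)+\ip{u-g}{x}+\ip{y}{v-x'}-\psi_t(x,y)\big\},
\]
where both pairs range over $\cX\times\cY$. Given $(x,y)$, choose $x'=x$ and $g\in\partial f_i(x)\cap\cY$. Then $f_i(x)+f_i^*(g)=\ip gx$, and the expression in braces equals
\[
\ip ux+\ip yv-\ip yx-\psi_t(x,y)\overset{\eqref{eq:main}}{\le}\ip ux+\ip yv-\psi_{t-1}(x,y)\le V_{t-1}(u,v).
\]
This proves the last claim of the theorem.

\emph{Server step.} Let $t=2k$, and let a bar denote the average over workers. By the minimax theorem, the server's optimal value is
\[
\max_{(x_i,y_i)_i}\ \min_{x',(h_i)_i}\Big\{D\|\bar h\|_*+\frac1n\sum_i\big[\ip{u_i+h_i}{x_i}+\ip{y_i}{v_i+x'}-\psi_t(x_i,y_i)\big]\Big\}.
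\]
Choose $h_i=y_i$, and choose $x'\in\cX$ with $\ip{\bar y}{x'}=-D\|\bar y\|_*$. The expression in braces becomes
\[
\frac1n\sum_i\big[\ip{u_i}{x_i}+\ip{y_i}{v_i}+\ip{y_i}{x_i}-\psi_t(x_i,y_i)\big]\overset{\eqref{eq:main}}{\le}\frac1n\sum_iV_{t-1}(u_i,v_i).
\]

\emph{Summation.} Add the server's inequality to the definition of the residuals, and sum over $k$. The terms $V_t$ telescope, and $V_0(0,0)=0$. Hence
\begin{equation}\label{eq:sum}
\sum_{k}\Big(D\|\bar h^k\|_*+\frac1n\sum_i[f_i(x_i^k)+f_i^*(g_i^k)]\Big)+\frac1n\sum_iV_{2R}(u_i,v_i)\le\frac1n\sum_{i,k}\delta_i^k,
\end{equation}
where now $u_i=\sum_k(h_i^k-g_i^k)$ and $v_i=\sum_k(x^k-x_i^k)$. Since $0\in\cX$, we have $\hat x\in\cX$. For $x$ and $y_i$ as in the theorem,
\begin{align*}
V_{2R}(u_i,v_i)&\ge\ip{u_i}{x}+\ip{y_i}{v_i}-\psi_{2R}(x,y_i), & D\|\bar h^k\|_*&\ge-\ip{\bar h^k}{x},\\
f_i(x_i^k)&\ge f_i(\hat x)+\ip{y_i}{x_i^k-\hat x}, & f_i^*(g_i^k)&\ge\ip{g_i^k}{x}-f_i(x).
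\end{align*}
Insert these four bounds in \eqref{eq:sum} and use $\sum_kx^k=(R+\tau)\hat x$. This gives
\[
R\,[f(\hat x)-f(x)]+\tau\ip{\bar y}{\hat x}\le\frac1n\sum_i\Big[\psi_{2R}(x,y_i)+\sum_k\delta_i^k\Big].
\]
Finally, $\bar y\in\partial f(\hat x)$, so $\ip{\bar y}{\hat x}\ge f(\hat x)-f(x)+\ip{\bar y}{x}$. \qed

\section{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:pot}
Let $G,D>0$ and $\beta\ge\beta_{p,2R+1}(X)$. There are convex functions $\psi_0,\dots,\psi_{2R}:\R^d\times\R^d\to\R$ that satisfy \eqref{eq:main} everywhere, and
\[
\psi_{2R}(x,y)\le\frac12\ip yx+\Phi(x,y),\qquad \Phi(x,y):=\frac{\beta GD}2\Big(\frac{\|x\|^p}{pD^p}+\frac{\|y\|_*^q}{qG^q}\Big).
\]
\end{lemma}

\begin{proof}
Put $K=2R+1$. Write $z=(x,y)$ and $\omega(z)=\ip yx$. For $0\le t\le2R$, define
\[
\psi_t(z)=\inf\ \E\Big[\Phi(z_K)+\frac12\omega(z_K)+\sum_{j=t+1}^{2R}(-1)^{j-1}\omega(z_j)\Big],
\]
where the infimum is over martingales $z_{t+1},\dots,z_K$ with mean $z$.

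The constant martingale shows that $\psi_t<\infty$ and gives the stated bound on $\psi_{2R}$. Putting $z_t=z$ in front of a martingale shows that
\[
\psi_{t-1}(z)\le\psi_t(z)+(-1)^{t-1}\omega(z).
\]

Next we show that $\psi_0\ge0$. By \eqref{eq:orth}, the expectation defining $\psi_0$ equals
\[
\E\Phi(z_K)+\frac12\sum_{j=1}^Kc_j-\sum_{j\text{ even}}c_j=\E\Phi(z_K)+\frac12\sum_{j=1}^K(-1)^{j-1}c_j .
\]
By \eqref{eq:orth}, H\"older's inequality and \eqref{eq:umd}, this is at least $\E\Phi(z_K)-\frac\beta2\|x_K\|_{L^p}\|y_K\|_{L^q}$. That quantity is non-negative by Young's inequality. Induction on $t$ now shows that every $\psi_t$ is finite.

Given martingales with means $z$ and $z'$, follow the first with probability $\lambda$ and the second otherwise. The result is a martingale with mean $\lambda z+(1-\lambda)z'$, and its cost is the same convex combination of the two costs. So each $\psi_t$ is convex, and hence continuous. Finally, replace $\psi_0$ by $0$, which preserves the inequality for $t=1$.
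\end{proof}

Use these potentials in Theorem~\ref{thm:descent}, with $\tau=1/2$ and $x$ a minimizer of \eqref{eq:problem}. Since $\Phi\le\beta GD/2$ on $\cX\times\cY$, we obtain
\begin{equation}\label{eq:rate}
f(\hat x)-f^{\inf}\le\frac{\beta_{p,2R+1}(X)\,GD}{2R+1}+\frac1{n(R+1/2)}\sum_{i,k}\delta_i^k .
\end{equation}
Exact local steps have $\delta_i^k\le0$, which proves the first claim.

For the second claim, fix an $\eta D$-net of $\cX$ and an $\eta G$-net of $\cY$, each with at most $(3/\eta)^d$ points. Let each worker minimize $J_i^k$ over the product of these nets, so that its message fits in $b$ bits. The function $J_i^k$ is $2G$-Lipschitz in $x$ and $2D$-Lipschitz in $g$. Hence $\delta_i^k\le4\eta GD$, and \eqref{eq:rate} applies. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent We first prove a quantitative statement that also allows $p\in\{1,\infty\}$.

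\begin{lemma}\label{lem:hard}
Let $p\in[1,\infty]$, $M\ge1$ and $0<\eta<1$. Let $(\tilde x_t,\tilde y_t)_{t=1}^K$ be a mean-zero martingale with $\|\tilde x_K\|_{L^p}\le1$ and $\|\tilde y_K\|_{L^q}\le1$, such that $\|\tilde x_K\|\le M^{1/p}$ and $\|\tilde y_K\|_*\le M^{1/q}$ always. Suppose $\alpha:=\sum_t(-1)^tc_t>0$, with $c_t$ as in \eqref{eq:orth}. There is an absolute constant $C_0$ such that, if $m\ge C_0M^2\eta^{-2}R\ln(2MRnb/\eta)$, then
\[
\cE(\ell_p^m(X),R,b)\ge\frac1{(1+\eta)^2}\Big(\frac{\alpha}{2(R+K)}-3\eta\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: equalizing the increments.} Extend the martingale by zero for $t\le0$ and by its final value for $t>K$. Let $\sigma$ be independent of it and uniform on the $R+K$ integers $1-K,\dots,R$. For $0\le j\le R+1$, put
\[
x_j=\tilde x_{j-\sigma},\qquad y_j=(-1)^{R+1-\sigma}\,\tilde y_{j-\sigma},\qquad \kappa_j=\E\ip{y_j}{x_j}.
\]
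Then $(x_j,y_j)$ is a martingale, and by Jensen's inequality each of its terms obeys the four norm bounds in the lemma. For $1\le j\le R+1$, the index $j-\sigma$ takes every value in $\{1,\dots,K\}$. Therefore
\[
\kappa_j-\kappa_{j-1}=(-1)^{R+1-j}c,\qquad c:=\frac\alpha{R+K}.
\]
Writing $\kappa=\kappa_{R+1}$, we get
\begin{equation}\label{eq:saw}
\kappa_j=\kappa-c\quad\text{if }j\equiv R\pmod 2,\qquad \kappa_j=\kappa\quad\text{otherwise}.
\end{equation}
Since $|\kappa_j|\le M$, we also have $c\le2M$.

Generate this martingale from independent uniform seeds $\zeta_0,\dots,\zeta_{R+1}\in[0,1]$, using $\zeta_j$ to sample step $j$ from its conditional law. Let $(x_j',y_j')$ be a second copy that shares the seeds $\zeta_0,\dots,\zeta_k$ and has independent seeds afterwards. Conditioning on the shared seeds gives
\begin{equation}\label{eq:branch}
\E\ip{y_j}{x'_{R+1}}=\kappa_{\min\{j,k\}}.
\end{equation}

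\emph{Step 2: the instance.} Normalize the norm of $\ell_p^m(X)$, its dual norm and their pairing as averages over the $m$ blocks. The normalized space is isometric to the original one. We take $G=D=1+\eta$.

Put $H=nRb$ and $N=\lceil(16M^2R^3H/\eta^2)^2\rceil$, and take the labelled tree of Lemma~\ref{lem:pointer}. Give every node an independent \emph{public} seed, uniform on $[0,1]^m$. Let the label of each leaf be one more uniform seed in $[0,1]^m$, known only to A.

A leaf $\ell$ determines $R+2$ seeds: the public seeds on its path, followed by its label. For each $a\le m$, run the martingale on the $a$-th coordinates of these seeds. Collect the resulting values of $x_{R+1}$, $y_{R+1}$ and $y_R$ as the $a$-th blocks of vectors $\mathbf x_\ell$, $\mathbf y^A_\ell$ and $\mathbf y^B_\ell$, respectively. Note that $\mathbf y_\ell^B$ depends only on public seeds.

Let $\mathcal L_A$ be the set of leaves whose path follows A's pointer at every internal node of A that it visits. Define $\mathcal L_B$ in the same way. Both sets contain $\ell^*=w_R$. Give half of the workers the loss $F_A$ and the other half $F_B$, where
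\[
F_A(x)=\max_{\ell\in\mathcal L_A}\{\kappa-\ip{\mathbf y_\ell^A}{x}\},\qquad
F_B(x)=\max_{\ell\in\mathcal L_B}\{\ip{\mathbf y_\ell^B}{x}-\kappa+c\}.
\]
In these two formulas only, replace any slope of dual norm above $1+\eta$ by zero. Then Assumption~\ref{as:lip} always holds, and each loss depends only on the public seeds and one party's labels.

\emph{Step 3: the value at $\mathbf x_{\ell^*}$.} Condition on the pointers. A leaf $\ell\ne\ell^*$ in $\mathcal L_A$ must leave the path to $\ell^*$ at a node of B, whose depth $k$ satisfies $k\not\equiv R\pmod2$. By \eqref{eq:saw} and \eqref{eq:branch},
\[
\E\ip{\mathbf y^A_\ell}{\mathbf x_{\ell^*}}=\kappa\qquad(\ell\in\mathcal L_A).
\]
This also holds for $\ell=\ell^*$, because $\kappa_{R+1}=\kappa$. A leaf $\ell\ne\ell^*$ in $\mathcal L_B$ leaves the path at a depth $k\equiv R\pmod 2$. Since also $\kappa_R=\kappa-c$, we get
\[
\E\ip{\mathbf y^B_\ell}{\mathbf x_{\ell^*}}=\kappa-c\qquad(\ell\in\mathcal L_B).
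\]

Let $\Gamma$ be the event that all these pairings are within $\eta$ of their means, and that $\mathbf x_{\ell^*}$ and all slopes have norm at most $1+\eta$. Each pairing is a mean of $m$ i.i.d.\ variables in $[-M,M]$. The same is true of $\|\mathbf x_{\ell^*}\|^p$ and of the $q$-th powers of the slope norms, whose expectations are at most one. For an infinite exponent, the norm bound holds always. There are at most $5N^R$ such means. If $C_0$ is large enough, Hoeffding's inequality gives
\[
\Pr(\Gamma^c)\le10N^Re^{-m\eta^2/(2M^2)}\le\frac\eta{3M}.
\]

On $\Gamma$, the point $\mathbf x_{\ell^*}$ is feasible and both losses are at most $\eta$ there. Hence $f^{\inf}\le\eta$. Keeping only $\ell^*$ in both maxima gives, on $\Gamma$,
\begin{equation}\label{eq:gap}
f(\hat x)-f^{\inf}\ge\frac c2-\eta-\frac W2,\qquad W:=\ip{\mathbf y^A_{\ell^*}-\mathbf y^B_{\ell^*}}{\hat x}.
\end{equation}
Since $\|\hat x\|\le2$, we always have $|W|\le4M$. So the right side of \eqref{eq:gap} is at most $3M$.

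\emph{Step 4: the last seed stays hidden.} Fix the public seeds and the algorithm's coins. The server's messages are then functions of the workers' earlier messages. The two groups of workers therefore run a protocol as in Lemma~\ref{lem:pointer}, with $H$ bits. Since $H+R\ln N\le2RH\sqrt N$, the bound in that lemma is at most $\eta/(4M)$.

Given the messages and $\ell^*$, the output $\hat x$ is fixed, and $W$ is a function of the label of $\ell^*$. Under the prior of that label, $W$ has mean zero by the martingale property. Hence
\[
\E W\le8M\cdot\frac\eta{4M}=2\eta .
\]
The error is non-negative outside $\Gamma$, so \eqref{eq:gap} yields
\[
\E[f(\hat x)-f^{\inf}]\ge\frac c2-\eta-\frac{\E W}2-3M\Pr(\Gamma^c)\ge\frac c2-3\eta .
\]
Some instance has at least this expected error. Dividing by $GD=(1+\eta)^2$ proves the lemma.
\end{proof}

Now take a martingale $\tilde x_t$ with $\|\tilde x_K\|_{L^p}=1$, and signs, that nearly attain $\beta_{p,K}(X)$ in \eqref{eq:umd}. Merge consecutive differences that have the same sign, reverse all signs if needed, and pad with zero differences. We may then assume $\varepsilon_t=(-1)^t$.

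Put $Z=\sum_t(-1)^t\xi_t$. By duality, there is a function $\tilde y_K$ of $Z$ with $\|\tilde y_K\|_{L^q}=1$ and $\E\ip{\tilde y_K}{Z}=\|Z\|_{L^p}$. Let $\tilde y_t=\E[\tilde y_K\mid\tilde x_1,\dots,\tilde x_t]$. Multiply the pair $(\tilde x_t,\tilde y_t)$ by one independent fair sign, which makes its mean zero and changes neither its norms nor any $c_t$.

By \eqref{eq:orth}, $\alpha=\|Z\|_{L^p}$, and this is as close to $\beta_{p,K}(X)$ as we wish. The martingale takes finitely many values, so a finite $M$ exists. Lemma~\ref{lem:hard} with a small enough $\eta$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop:norms}}

\noindent We use three published results. Here $C$ is an absolute constant, $1<p,r<\infty$, and $r'=r/(r-1)$.
\begin{itemize}
\item $\beta_p(\R)=\max\{p,q\}-1$ \cite{burk84}.
\item $\beta_p(S_p)\le C\max\{p,q\}$ for the Schatten class $S_p$ \cite{randri}.
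\item $\beta_p(X)\le C(p/r+q/r')\,\beta_r(X)$ \cite[Theorem 4.2.3]{hytonen}.
\end{itemize}
It is immediate from \eqref{eq:umd} that replacing a norm by one within a factor $\lambda$ of it changes $\beta_p$ by at most a factor $\lambda$.

(a) Apply Corollary~\ref{cor:main} with $X=\R$. For the Euclidean lower bound, use Theorem~\ref{thm:lower} with $K=1$.

(b) \emph{Upper bounds.} The output $0$ shows that $\cE\le1$. For $\ell_\infty^s$, normalize $G=D=1$ and use Sherman's regularizer \cite{sherman}:
\[
U(x,y)=\frac12+\min_{w}\sum_{j=1}^s\sum_{\pm}w_j^\pm\Big(\frac{x_j^2}4+2\ln(2s\,w_j^\pm)\Big).
\]
The minimum is over probability vectors $(w^+,w^-)\in\R^{2s}$ with $w^+-w^-=y$. The function $U$ is continuous, and $\frac12\le U\le2\ln(2s)+\frac34$.

For $|a|\le1$ and $w>0$, the Hessian of $wa^2/4+2w\ln w\pm wa/2$ has positive diagonal and determinant $1-(a\pm1)^2/4\ge0$. Partial minimization preserves convexity, so both functions $U\pm\frac12\ip yx$ are convex. Thus $\psi_t=U+\frac{(-1)^t}2\ip yx$ for $t\ge1$ satisfies \eqref{eq:main}. Theorem~\ref{thm:descent} with $\tau=1/2$ gives error at most $(4\ln(2s)+\frac32)/(2R+1)$. For $\ell_1^s$, exchange $x$ and $y$.

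For $p=\ln s$, the spectral and nuclear norms are within a factor $e$ of the $S_p$ and $S_q$ norms. Theorem~\ref{thm:upper} therefore gives error $\mathcal{O}((\ln s)/R)$. In all four cases, the assumption on $b$ permits nets with $\eta=1/(4R)$, which add at most $1/R$.

\emph{Lower bounds.} Let $K=\min\{R,\lfloor\frac1{20}\log_2s\rfloor\}$. Take independent fair signs $\epsilon_t$, and put
\[
P_t=\prod_{j\le t}(1+\epsilon_j),\qquad \tilde y_t=\frac{P_t-1}2,\qquad \tilde x_t=\frac12\sum_{j\le t}(-1)^j\epsilon_j\mathbf 1\{P_{j-1}>0\}.
\]
The sum in $\tilde x_t$ alternates until the first $j$ with $\epsilon_j=-1$ and then stops, so $|\tilde x_t|\le1$. Also $\E|\tilde y_t|\le1$, $|\tilde y_t|\le2^K$, and $c_t=(-1)^t/4$.

Apply Lemma~\ref{lem:hard} with $X=\R$, $p=\infty$, $m=s$, $M=2^K$, $\alpha=K/4$ and $\eta=1/(100R)$. It requires $\mathcal{O}(s^{1/10+3/4+1/8})=o(s)$ blocks and gives $\cE\ge K/(40R)$. For $\ell_1^s$, exchange $\tilde x$ and $\tilde y$ and take $p=1$.

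Taking the diagonal maps the spectral unit ball onto the $\ell_\infty$ unit ball, and the nuclear unit ball onto the $\ell_1$ unit ball. Composing the hard losses with this linear map gives the two matrix cases.

(c) The operator norm is the norm of $\ell_\infty^s(\ell_1^s)$. For $p=\max\{2,\ln s\}$, it is within a factor $e^2$ of the norm of $\ell_p^s(\ell_q^s)$. By the first and third results above,
\[
\beta_p(\ell_p^s(\ell_q^s))=\beta_p(\ell_q^s)=\mathcal{O}(p)\,\beta_q(\ell_q^s)=\mathcal{O}(p^2).
\]
Finally, by John's theorem every norm on $\R^d$ is within a factor $\sqrt d$ of a Euclidean norm, so $\beta_2(X)\le\sqrt d$. \qed

\section{Proof of Proposition~\ref{prop:sgd}}

\noindent Normalize $G=D=1$. By John's theorem, we can choose coordinates in which the Euclidean norm $|\cdot|$ satisfies $\|x\|\le|x|\le\sqrt d\,\|x\|$ and $|y|\le\|y\|_*\le\sqrt d\,|y|$. For $z=(x,y)$, put $|z|_0^2=|x|^2/d+|y|^2$. The squared diameter of $\cX\times\cY$ in this norm is at most $8$.

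Fix a worker with state $(u,v)$ in round $k$. Let $\phi(z)=\psi_{2k-1}(z)-\ip ux-\ip yv$, and let $z_1$ minimize $\phi$ on $\cX\times\cY$. For $j=1,\dots,T$, draw a stochastic subgradient $\hat g_j$ at $x_j$, with conditional mean $g_j$, and set
\[
z_{j+1}=\mathop{\rm argmin}_{z\in\cX\times\cY}\Big\{\lambda_j(z)+\phi(z)+\frac{|z-z_j|_0^2}{2\gamma}\Big\},\qquad \lambda_j(x,y)=\ip{\hat g_j}{x}+\ip{y}{x_j}.
\]
The squared dual norm of $\lambda_j$ is $A_j=d|\hat g_j|^2+|x_j|^2$, and $\E A_j\le2d$. For every $z\in\cX\times\cY$, optimality of $z_{j+1}$ and Young's inequality give
\[
\lambda_j(z_j)-\lambda_j(z)+\phi(z_{j+1})-\phi(z)\le\frac{|z_j-z|_0^2-|z_{j+1}-z|_0^2}{2\gamma}+\frac\gamma2A_j .
\]
Average over $j$, use $\phi(z_1)\le\phi(z_{T+1})$, and take $\gamma=2/\sqrt{dT}$. With $x'=\frac1T\sum_jx_j$ and $g'=\frac1T\sum_j\hat g_j$, maximizing over $z$ gives
\[
\E\,V_{2k-1}(u-g',v-x')\le-\E\,\frac1T\sum_j[\lambda_j(z_j)+\phi(z_j)]+4\sqrt{d/T}.
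\]
The functions $f_i$ and $f_i^*$ are convex, $f_i^*$ is $1$-Lipschitz, and $\E\|g'-\frac1T\sum_jg_j\|_*\le\sqrt{d/T}$. Therefore
\[
\E[f_i(x')+f_i^*(g')]\le\E\,\frac1T\sum_j\ip{g_j}{x_j}+\sqrt{d/T}.
\]
Add the last two displays. We have $\E\ip{g_j-\hat g_j}{x_j}=0$, and $-\ip{y_j}{x_j}-\phi(z_j)\le V_{2k-2}(u,v)$ by \eqref{eq:main}. So sending $(x',g')$ gives $\E\delta_i^k\le5\sqrt{d/T}$, and \eqref{eq:rate} finishes the proof. \qed

\section{Proof of Proposition~\ref{prop:smooth}}

\noindent\emph{Upper bound.} Let $x^*$ solve \eqref{eq:problem}. By \eqref{eq:coco} and the optimality of $x^*$,
\begin{equation}\label{eq:gradgap}
\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|_*^2\le2L\,[f(x)-f^{\inf}]\qquad\text{for all }x\in\cX .
\end{equation}
In the first round, the server learns $\nabla f(0)$ up to an error $LD/4$ and minimizes this linear function over $\cX$. By smoothness and convexity, the resulting point has error at most $LD^2$.

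Suppose now that $w\in\cX$ has error at most $\Delta\le LD^2$. We describe a stage that halves this bound. In one round, worker $i$ sends $a_i$ with $\|a_i-\nabla f_i(w)\|_*\le\sqrt{2L\Delta}$. Let $\bar a$ be their average, and replace $f_i$ by $f_i-\ip{a_i-\bar a}{\cdot}$. This does not change $f$. On $\cX$, the new gradients lie in $\cY=\{y:\|y-\bar a\|_*\le4LD\}$.

Put $R'=\lceil13\beta D\sqrt{L/\Delta}\,\rceil$; the count below shows that $R'\le R$. Take the functions $\psi_t$ of Lemma~\ref{lem:pot} for $R'$ rounds, with $p=2$ and $G=\sqrt{6L\Delta}$. The translated potentials
\[
\psi_t(x,y-\bar a)-\mathbf 1\{t\text{ odd}\}\ip{\bar a}{x}
\]
still satisfy \eqref{eq:main}. Run Algorithm~\ref{alg} with them, using $\tau=0$ and local accuracy $\Delta/10$. Let $e=f(\hat x)-f^{\inf}$, and let $y_i$ be the new local gradients at $\hat x$.

In terms of the original losses, $y_i-\bar a=\nabla f_i(\hat x)-a_i$. Applying \eqref{eq:gradgap} at $\hat x$ and at $w$ gives
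\[
\frac1n\sum_i\|y_i-\bar a\|_*^2\le6L(e+2\Delta).
\]
Since $\beta\ge1$, Lemma~\ref{lem:pot} gives $\psi_{2R'}(x^*,y)\le\frac{\beta GD}2(1+\|y\|_*^2/G^2)$. Theorem~\ref{thm:descent} then yields
\[
e\le\frac{\beta D\sqrt{6L\Delta}}{2R'}\Big(3+\frac e\Delta\Big)+\frac\Delta{10}\le\frac{4\Delta+e}{10},
\]
so $e\le\Delta/2$. The stage uses at most $15\beta D\sqrt{L/\Delta}$ rounds.

Let $\epsilon=(53\beta)^2LD^2/R^2$. If $\epsilon\ge LD^2$, the first round suffices. Otherwise, run stages while $\Delta>\epsilon$. The total is at most $1+52\beta D\sqrt{L/\epsilon}\le R$ rounds. The tolerances above allow rounded messages, so the size of the local gradients affects only the message length, and only logarithmically.

\emph{Lower bound.} By Theorem~\ref{thm:lower} with $K=2R+1$, the optimal error for $G$-Lipschitz losses on $\ell_2^m(X)$ is at least $\beta GD/(9R)$. Half the squared norm of $\ell_2^m(X)$ also has an $S$-Lipschitz gradient. Each worker can replace a Lipschitz loss $f_i$ by
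\[
\tilde f_i(x)=\min_w\Big\{f_i(w)+\frac L{2S}\|x-w\|^2\Big\}.
\]
This function is convex. Fixing the minimizing $w$ gives, at each $x$, a tangent upper bound with quadratic term $\frac L2\|\cdot\|^2$. So $\tilde f_i$ has an $L$-Lipschitz gradient. Also $f_i-SG^2/(2L)\le\tilde f_i\le f_i$.

Any algorithm for smooth losses therefore has worst-case error at least $\beta GD/(9R)-SG^2/(2L)$. Taking $G=\beta LD/(9SR)$ proves the claim. \qed

\section{Proof of Proposition~\ref{prop:weak}}

\noindent Put $r=\epsilon/(8\rho)$ and start at $w=0$. Let $\mathcal B$ be the ball of radius $r$ around $w$, and define
\[
\tilde f_i(x)=\sup_{x'\in\mathcal B}\{f_i(x')+\ip{g_i(x')}{x-x'}\}.
\]
Since $f_i$ is $G$-Lipschitz, $\|g_i(x')\|_*\le G$. So $\tilde f_i$ is convex and $G$-Lipschitz, and $f_i\le\tilde f_i\le f_i+2\rho r^2$ on $\mathcal B$.

By Theorem~\ref{thm:upper}, $\lceil4\beta_p(X)G/\epsilon\rceil$ rounds minimize the average of the $\tilde f_i$ over $\mathcal B$ to accuracy $\rho r^2$. The output $w^+$ thus satisfies $f(w^+)\le\min_{\mathcal B}f+3\rho r^2$. In one more round, the server evaluates $f(w)$ and $f(w^+)$. If $f(w^+)\le f(w)-\rho r^2$, it sets $w=w^+$ and repeats. This happens at most $\Delta/(\rho r^2)=64\rho\Delta/\epsilon^2$ times.

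Otherwise it outputs $w$, and $f(w)<\min_{\mathcal B}f+4\rho r^2$. Let $w'$ minimize $f(x)+\epsilon\|x-w\|$ over $\mathcal B$. Then
\[
\epsilon\|w'-w\|\le f(w)-f(w')<4\rho r^2=\epsilon r/2 .
\]
So $w'$ is interior to $\mathcal B$ and is a local minimizer. By the sum rule, $f$ has a Clarke subgradient of dual norm at most $\epsilon$ at $w'$. Hence $w$ is $\epsilon$-stationary. \qed

\end{document}
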